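# Private Memory and Bounded Retention Under the Sliding Window Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A promise to delete user data after three months is a promise about what a server stores. The sliding window algorithms of Upadhyay (2019) are motivated by such a promise, but they protect only the output. For a single output, their additive error is independent of the window size $w$. Can this accuracy be kept when the protection is extended to the stored data? We show that it cannot.

Suppose that each snapshot of the memory is $(\varepsilon,\delta)$-differentially private and has a distribution that depends only on the last $w+g$ updates. For $\varepsilon\le1$ and $\delta\le c\varepsilon/\log^4w$, answering one counting or heavy hitters query with probability $2/3$ requires additive error $\Omega\big(\varepsilon^{-1}\log\frac{w}{g+1/\varepsilon}\big)$. This holds with unlimited space and any constant multiplicative error. We also give a counter that uses polylogarithmic expected space. For constant $\varepsilon$, constant multiplicative error and $\delta=\log^{-5}w$, it matches the lower bound whenever $\log\frac{w}{g+1}\ge(\log\log w)^2$.

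## 1. Introduction

There are two reasons to analyze only recent data. Old data become stale, and stored data can be stolen or subpoenaed. Upadhyay (2019) gives both reasons, points to Apple's three-month retention limit, and asks what privacy costs in the sliding window model. That paper's single-output bounds for the $\ell_1$ norm and for heavy hitters have a small multiplicative error and an additive error independent of $w$.

The second reason concerns the memory of the algorithm, which a private output does not protect. A smooth histogram, for example, holds exact counts and arrival times, and its oldest count includes expired updates. To limit exposure, one would like the memory to hide each recent update and to be free of old ones.

In this paper, we study how much accuracy survives these two requirements. Each is cheap on its own. A server that stores exactly the window forgets on time, and can release a count with error $O(1/\varepsilon)$. A server with private memory that may forget late can count with an additive error that is doubly logarithmic in $w$. Together, the requirements force logarithmic error, even if only one query is ever asked.

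### 1.1. Formal Problem Description

The input is a bit stream $x_1,x_2,\dots$, where a zero is an empty update. The window at time $t$ consists of the positions in $(t-w,t]$. For heavy hitters, an update is empty or is one item of a universe $[n]$. Two streams are *adjacent* if one is obtained from the other by emptying one update.

An algorithm has a memory that takes values in a countable set. It computes its next memory from the current memory, the update, the time and fresh coins. Answers are computed from the memory, the time and fresh coins. Distributions $P,P'$ are *$(\varepsilon,\delta)$-close* if $P(E)\le e^\varepsilon P'(E)+\delta$ for every event $E$, and vice versa.

**Definition 1** (Private memory). An algorithm has *$(\varepsilon,\delta)$-private memory* if, for every $t$, the distributions of its memory at time $t$ on adjacent streams are $(\varepsilon,\delta)$-close.

This is the single-snapshot form of pan-privacy (Dwork et al., 2010b; Ghazi et al., 2022). It protects one snapshot and everything computed from it, but not two snapshots jointly.

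**Definition 2** (Retention). An algorithm has *retention $w+g$* if, for every $t$, the distribution of its memory at time $t$ depends only on the updates in $(t-w-g,t]$. We call $g$ the *grace period*.

Our lower bound needs only the following weak form of accuracy.

**Definition 3** (Detection). An algorithm *detects $m$* if, for every stream and time, it raises an alarm with probability at most $1/3$ when the window has no ones, and at least $2/3$ when it has $m$ or more.

Suppose that an estimate of the window count $f$ lies in $[f/C-\tau,\,Cf+\tau]$ with probability $2/3$. Then it detects $\lfloor2C\tau\rfloor+1$. The same holds for estimates of $\ell_p$ norms and of heavy hitter frequencies, by considering streams with a single item.

**Our Contributions.** Our main result (Theorem 2) concerns algorithms with private memory and retention $w+g$. If $\varepsilon\le1$ and $\delta\le c\varepsilon/\log^4w$, they can detect $m$ only when
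$$m=\Omega\Big(\frac1\varepsilon\log\frac w{g+1/\varepsilon}\Big).$$
Thus the single-output bounds of Upadhyay (2019) do not extend to a memory that is private and forgets on time, regardless of space.

We complement this with a counter (Theorem 1). For $\delta\le\varepsilon/2$, it has multiplicative error $1\pm\alpha$ and additive error
$$O\Big(\frac1\varepsilon\log\frac{2w}{g+1}+\frac{\log(1/\delta)\log\log(g+16)}{\alpha\varepsilon}\Big).$$
Corollary 2 gives the ranges in which the two bounds match. The counter extends to heavy hitters with an additional logarithmic dependence on the universe size (Corollary 1).

**Challenges of Private Memory.** When $\delta$ is polynomially small in $w$, logarithmic lower bounds are within reach of packing arguments. Our hard streams contain only $O(\varepsilon^{-1}\log w)$ records, so much larger values of $\delta$ are meaningful for them. For such $\delta$, Theorem 1 shows that the logarithmic bound is false without a retention limit. Moreover, the known logarithmic bound for sparse streams requires all answers to be correct simultaneously, while we assume this of only one answer.

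**Our Approach.** We use time in both directions. Going forward, a private memory holds a bounded amount of information about the arrival time of the *first* event, summed over all time scales. On a typical scale, that event can therefore be moved just outside the retention period, where it has no effect. The next event then becomes the first.

Adding up the costs of these moves would lose a square root. To avoid this, we read the memories backward in time and show that the perturbations at different scales are almost orthogonal. Their squares then add up to a small constant.

## 2. Prior related work

Datar et al. (2002) introduced the sliding window model. Bolot et al. (2013) adapted the tree mechanism (Dwork et al., 2010a; Chan et al., 2011) to window sums. If its counters are initialized with Gaussian noise, the tree has private memory and retention $w$. It uses $\Theta(w)$ counters and has error $O(\varepsilon^{-1}\log w\sqrt{\log(1/\delta)})$ per query. Epasto et al. (2023) and Blocki et al. (2023) improved and extended the results of Upadhyay (2019) for private outputs.

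For purely additive error, logarithmic and stronger lower bounds on prefix sums are known (Henzinger et al., 2023; Harrison & Leeman, 2026). They do not allow multiplicative error. On sparse streams, the optimal offline error depends on $w$ only through $\log^*w$ (Bun et al., 2015; Cohen et al., 2023).

The closest work is by Cohen et al. (2024). They show that no $(0.1,1/(100k))$-private online algorithm, over $T$ steps, can report with probability $0.99$ when a count passes from $k/2$ to $k$, for $k\le\frac12\log T-5$. Their algorithms must be correct at all steps simultaneously. Our Lemma 5 and Proposition 1 adapt their halving argument to reversed time. The single-query bound needs Lemmas 4 and 6 in addition.

Hybrid arguments that cut the stream at a private memory appear in Amin et al. (2020) and Cheu & Ullman (2021). Kaplan et al. (2026) and Cohen et al. (2026) study private mechanisms whose *outputs* forget deleted data, and the latter prove a polynomial lower bound for a different problem. Neither work requires private memory.

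Our counter combines several earlier ideas:

- private grouping by the sparse vector technique (Dwork et al., 2015; Epasto et al., 2023);
- noisy batch sizes (Cohen et al., 2023);
- a search over interval lengths (Beimel et al., 2013);
- the waves of Gibbons & Tirthapura (2002).

We use group privacy, post-processing and basic composition (Dwork & Roth, 2014), as well as the following standard fact about stationary renewal processes.

**Fact 1.** Let $F$ be a distribution on the positive integers with finite mean $\mu$. An *$F$-countdown* starts at $\rho\ge1$ with probability $\Pr[F\ge\rho]/\mu$. Each tick decrements it. On reaching zero it *rings* and restarts from a fresh sample of $F$. This process has a stationary extension to the infinite past. After any fixed number of ticks, its value $R$ and the number $A$ of ticks since the last ring satisfy
$$\Pr[R=\rho,\ A=a]=\Pr[F=\rho+a]/\mu\qquad(\rho\ge1,\ a\ge0).$$
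The earlier gaps between rings are independent samples of $F$, independent of $(R,A)$.

## 3. Retention and Private Memory

We first show what can be achieved.

**Theorem 1.** *Let $0<\alpha,\varepsilon\le1$, $0<\delta\le\varepsilon/2$ and $0\le g<w$. There is a counter with the following properties.*

1. *It has $(\varepsilon,\delta)$-private memory and retention $w+g$.*
2. *At all times and with probability one, its estimate $\widehat f$ of the window count $f$ satisfies*
$$|\widehat f-f|\le\alpha f+O\Big(\frac1\varepsilon\log\frac{2w}{g+1}+\frac{\log(1/\delta)\log\log(g+16)}{\alpha\varepsilon}\Big).$$
3. *At any time, its memory has expected size $O(\alpha^{-1}\log^2w+\log(1/\delta))$ bits.*

We make no claim about running time. The counter has two independent parts. The first counts from *checkpoints*, which are the nonnegative multiples of $g+1$. The second counts from the start of the window to the next checkpoint.

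Set $k_0=\lceil9/\varepsilon\rceil$, $\varepsilon_0=1/k_0$, $\delta_0=\delta/9$ and $\Delta=\lceil k_0\ln(1/\delta_0)\rceil$. Let $\nu(z)\propto e^{-\varepsilon_0|z|}$ on the integers $|z|\le\Delta$. Then $\nu(\pm\Delta)\le\delta_0$, so $\nu$ and its shift by one are $(\varepsilon_0,\delta_0)$-close.

Each part appends nondecreasing times to a list. An entry is *live* if it is at least $t-w$, and each list will have at most $w$ live entries. We store the lists as follows.

**Lemma 1.** *Such a list can be maintained in $O(\alpha^{-1}\log^2w)$ bits so that, for every $u\ge t-w$, the number $q$ of entries that are at least $u$ is known within $\alpha q$. The memory is a function of the live entries and an independent uniform random number.*

*Proof.* Let $J=\lceil\log_2w\rceil$ and $p=\lceil2/\alpha\rceil$. Number the entries consecutively modulo $2^J$, starting from a uniform offset. The current serial number is then uniform and independent of the list. Keep the $k$-th newest entry, together with $k$, if it is live and there is a $j\le J$ such that $2^j$ divides its serial number and $k\le p2^j$. A discarded entry is never needed again.

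Report the largest stored $k$ whose entry is at least $u$, or zero if there is none. Let $j\ge0$ be least with $q\le p2^j$. If $j=0$, the answer is exact. Otherwise some rank in $(q-2^j,q]$ is stored, and $2^j<2q/p\le\alpha q$. □

### 3.1. Private Counting From a Checkpoint

At most $\omega=\lfloor w/(g+1)\rfloor+1$ checkpoints lie in $[t-w,t]$. Let $M=\lceil\omega k_0^2/\delta_0\rceil$, and define $\Gamma$ by
$$\Pr[\Gamma\ge k]=\frac{M(M+1)}{(M+k-1)(M+k)}\qquad(k\ge1).$$
Its mean is $M+1$. By Fact 1, a $\Gamma$-countdown satisfies
$$\Pr[R=\rho,A\ge a]=\frac M{(M+\rho+a-1)(M+\rho+a)},\qquad \Pr[A\ge a]=\frac M{M+a}.\tag1$$

Define weights by $h(j)=0$ for $j\le0$, $h(1)=k_0$, and $h(j+1)=h(j)+\lfloor h(j)/k_0\rfloor$ for $j\ge1$. Consecutive positive weights have ratio between $1+\varepsilon_0/2$ and $1+\varepsilon_0$. Let $K$ be least with $h(K)\ge M/\delta_0$, so that $K=O(\varepsilon^{-1}\log(\omega/\delta))$. Finally, let $B=K+\lceil2\Delta/\alpha\rceil$, and let $N$ be distributed as $B$ plus a sample of $\nu$.

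**Algorithm 1** CHECKPOINT-COUNT

**Require:** A bit stream, with $x_0=0$.
**Ensure:** A list with about one entry for every $B$ ones.

Start an $N$-countdown $r$ and a $\Gamma$-countdown $R$, and set $z=\bot$. For $t=0,1,2,\dots$:

1. If $x_t=1$, tick $r$. If $r$ rings, append $z$ to the list unless $z=\bot$, set $z$ to the latest checkpoint, and start a fresh $\Gamma$-countdown $R$.
2. If $t$ is a checkpoint and $r\ge K$, set $z=t$.
3. If $t$ is a checkpoint and $r<K$, tick $R$ exactly $h(r)$ times. If it rings, set $z=t$.
4. If $z<t-w$, set $z=\bot$. Erase list entries that are not live.

**Lemma 2.** *Algorithm 1 has retention $w$ and $(5\varepsilon_0,5\delta_0)$-private memory. For a checkpoint $u\in[t-w,t]$, let $q$ be the number of list entries that are at least $u$. Then the number of ones in $(u,t]$ lies between $(q-1)(B-\Delta)$ and $(q+2)(B+\Delta)$.*

*Proof.* The rings of $r$ divide the ones into *periods*. Fix $t$ and number the periods backward, with period $0$ the open one. Let $N_k$ be the full length of period $k$, and let $b_k=N_0+\dots+N_{k-1}$. By Fact 1, the distribution of $(r,N_0,N_1,\dots)$ does not depend on the stream. Given $r$, the lengths are independent copies of $N$, except that $N_0$ is conditioned on $N_0\ge r$.

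Let $y(s)$ be $r$ plus the number of ones in $(s,t]$. The *level* of a checkpoint $s$ for period $k$ is $y(s)-b_k$. If $s$ falls in that period, its level is the value that $r$ had at time $s$. Let $W_k(s)$ be the sum of $h(\text{level})$ over the checkpoints in $[s,t]$. Let $(R_k,A_k)$ be the value and age of the $\Gamma$-countdown of period $k$ after its latest tick. By stationarity, these pairs follow (1), independently of each other and of $(r,N_0,N_1,\dots)$.

The value of $z$ left by period $k$ is
$$z_k=\max\{\text{checkpoints }s\in[t-w,t]:\ W_k(s)>A_k\ \text{ or }\ y(s)-b_k\ge K\},\tag2$$
with $\max\emptyset=\bot$. The memory consists of $r$, $R_0$ and the $z_k$. Only updates in the window enter (2), which proves retention $w$.

Since $N_k\ge K$, the $z_k$ are nonincreasing in $k$. Also, $z_k\ge u$ implies $y(u)>b_k$, and is implied by $y(u)\ge b_k+K$. Hence $b_q<y(u)<b_{q+1}+K$. Together with $r\le N_0$, this gives the stated bounds.

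For privacy, we first consider one period.

**Claim 1.** *If each level for period $k$ increases by zero or one, the two distributions of $(R_k,z_k)$ are $(4\varepsilon_0,4\delta_0)$-close.*

*Proof.* Omit the second condition in (2). This changes $z_k$ only if $A_k\ge h(K)$, which has probability at most $\delta_0$.

Fix $\rho$ and a checkpoint $s$. Let $p_2=M+\rho-1+W_k(s)$, and let $p_1$ be $p_2$ minus the weight of $s$. By (1),
$$\Pr[R_k=\rho,\ z_k=s]=\frac{M(p_2-p_1)(p_1+p_2+1)}{p_1(p_1+1)p_2(p_2+1)}.$$
When the levels increase, a sum of weights $W$ increases by at most $\varepsilon_0W+\omega k_0\le\varepsilon_0(W+M)$. So if $s$ had positive weight, each of the six variable factors is multiplied by a number in $[1,1+\varepsilon_0]$. The probability therefore changes by a factor of at most $e^{4\varepsilon_0}$. The same bound holds for $z_k=\bot$, directly from (1).

Checkpoints that had weight zero had probability zero. They now have total weight at most $\omega k_0$. Since $\Pr[A_k=a]\le1/M$ for every $a$, their total probability is at most $\delta_0$. Restoring the omitted condition costs a further $(1+e^{4\varepsilon_0})\delta_0\le3\delta_0$. □

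Now add a one at a time $t^*$ in the window, and condition on $r$. This increases $y(s)$ by one for $s<t^*$. Let $j$ be least with $b_j+K>y(t^*)$, and condition also on $N_0,\dots,N_{j-1}$. The length $N_j$ is still distributed as $N$. For $j=0$, this holds because $r\le y(t^*)<K\le B-\Delta$.

- For $k<j$, every checkpoint before $t^*$ has level at least $K$ in both streams, so $z_k$ is unchanged.
- For $k>j$, every checkpoint from $t^*$ onward has nonpositive level. Increasing $N_j$ by one therefore restores all these $z_k$.
- The pair $(R_j,z_j)$ is independent of $N_j$ and of the other $z_k$, and Claim 1 applies to it.

Composing the shift of $N_j$ with Claim 1 proves Lemma 2. □

### 3.2. Private Counting and Heavy Hitters Over the Entire Window

A *block* consists of the $g+1$ positions after a checkpoint. The second part of the counter runs independently on each block, which is where it uses the grace period.

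Let $B'=\lceil10\Delta/\alpha\rceil$, and let $G\ge1$ be least with $2^{2^G-1}\ge g+1$. The *buckets at scale $i$* partition the block into consecutive intervals of length $2^i$, with the last possibly shorter.

**Algorithm 2** BLOCK-COUNT

**Require:** The updates of one block.
**Ensure:** One list entry for each completed group.

Divide the ones into consecutive *batches*, whose sizes are $B'$ plus independent samples of $\nu$. Each run of $G$ batches is a *group*. For each group:

1. Set $\mathit{lo}=-1$ and $\mathit{hi}=2^G-1$.
2. For each batch, let $i=(\mathit{lo}+\mathit{hi})/2$. A bucket at scale $i$ *passes* if its number of ones from this batch, plus a fresh sample of $\nu$, exceeds $\Delta$. If some bucket passes, set $\mathit{hi}=i$ and let $I$ be the first such bucket. Otherwise the batch *fails*, and we set $\mathit{lo}=i$.
3. Let $v=\max I$ if the last batch failed, and $v=\min I$ otherwise. Append $v-1$ to the list.

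An unfinished group is discarded at the end of the block. Besides the list and $(\mathit{lo},\mathit{hi},I)$, the memory holds three things about the open batch: the number of ones it still lacks, the noisy count of the current bucket, and the first earlier bucket that passed. The noise is added when a count is initialized.

**Lemma 3.** *Algorithm 2 has retention $w+g$ and $(4\varepsilon_0,4\delta_0)$-private memory. Each value $v$ lies between the first and last ones of its group.*

*Proof.* Live entries come from blocks that meet the window. Such blocks lie within the last $w+g$ positions, which proves retention.

A passing bucket contains a one of its batch. A batch has at least $3(2\Delta+1)$ ones, so a batch that fails at scale $i$ meets at least four buckets. Its first and last ones are then more than $2^{i+1}$ apart.

After $G$ batches, $\mathit{hi}=\mathit{lo}+1$. Not all batches can fail, since the last would then be longer than the block. If none fails, $I$ is a single position that holds a one of the group. Otherwise, the last failing batch spans more than $2^{\mathit{hi}}\ge|I|$. If that batch precedes the batch of $I$, it begins before $\min I$. If it follows, it ends after $\max I$. In either case $v$ lies within the group.

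For privacy, add a one at a time at most $t$, with $p$ ones before it in its block. Let $c_k$ be the total size of the first $k$ batches, and let $j$ be least with $c_{j-1}\ge p-2(B'-\Delta)$. Since $B'\ge3\Delta$, we have $c_{j-1}\le p\le c_{j+1}$. Increase the size of batch $j$ by one.

If $c_j\ge p$, batch $j$ gains the new one. Otherwise, batch $j$ takes the first one of batch $j+1$, and batch $j+1$ gains the new one. All other batches are unchanged, as are the index of the open batch and the number of ones it lacks. At most three bucket counts change, each by one, and we cancel these changes by shifting their noise. Empty buckets never pass, so the two executions have the same memory at time $t$.

Order the random variables with all batch sizes first, followed by the bucket noise in batch order. We have shifted at most four variables by one, and each shift is determined by earlier variables. This map is injective, and its inverse has the same form. It leaves the support with probability at most $4\delta_0$, and otherwise changes probabilities by a factor of at most $e^{4\varepsilon_0}$. □

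*Proof of Theorem 1.* Run both algorithms and store their lists by Lemma 1. Lemmas 2 and 3 give retention $w+g$ and $(9\varepsilon_0,9\delta_0)$-privacy. The space bound follows from Lemma 1 and $\mathbb E\log R=O(\log M)$.

Let $u=\max(0,t-w)$, and let $u^+$ be the first checkpoint that is at least $u$. Let $q$ count the entries of the first list that are at least $u^+$. Let $q'$ count the entries of the second list in $[u,u^+)$. By Lemma 3, the number of ones in $(u,u^+]$ lies between $(q'-1)G(B'-\Delta)$ and $(q'+2)G(B'+\Delta)$. Together with Lemma 2, this gives
$$|Bq+GB'q'-f|=O(\alpha f+B+GB').$$
Lemma 1 estimates $q$ by one query and $q'$ by a difference of two queries. The lists have $O(1+f/B)$ and $O(1+f/(GB'))$ live entries, so this adds an error of the same order. Rescaling $\alpha$ completes the proof. □

**Corollary 1.** *Let each update contain at most one item of $[n]$, and let $f_i$ be the window frequencies. For $\rho,\beta\in(0,1)$, set $d=\lceil\log_2(n/\beta)\rceil+1$. Let $\tau$ be the additive error in Theorem 1 at privacy $(\varepsilon/d,\delta/d)$. There is an algorithm that uses $O(d/\rho)$ counters and $d-1$ pairwise independent hash functions, and has $(\varepsilon,\delta)$-private memory and retention $w+g$. It estimates $\|f\|_1$ within $\alpha\|f\|_1+\tau$. At any fixed time, with probability $1-\beta$, it estimates every $f_i$ within $\alpha f_i+2\rho\|f\|_1+\tau$.*

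*Proof.* Use one counter for $\|f\|_1$, and one for each cell of a COUNT-MIN sketch (Cormode & Muthukrishnan, 2005) with $d-1$ rows and $\lceil2/\rho\rceil$ columns. An update reaches $d$ counters, which gives privacy. By Markov's inequality and a union bound, with probability $1-\beta$ every item has a cell containing at most $\rho\|f\|_1$ other updates. Report the smallest estimate among the cells of each item. □

Thresholding these estimates gives the heavy hitters.

### 3.3. Error Lower Bound for Single Output

We now show that the first additive term in Theorem 1 is necessary.

**Theorem 2.** *There are absolute constants $c,H_0>0$ with the following property. Let $0<\varepsilon\le1$, and let $H\ge H_0$ be an integer such that*
$$3^H(g+\lceil1/\varepsilon\rceil)\le w\qquad\text{and}\qquad0\le\delta\le c\varepsilon/H^4.$$
*If an algorithm has $(\varepsilon,\delta)$-private memory, has retention $w+g$, and detects $m$, then $m\ge cH/\varepsilon$.*

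There is no restriction on space or running time. Some restriction on $\delta$ is necessary: storing each one with probability $\delta$ until it expires detects $O(1/\delta)$. Theorems 1 and 2 together give the following.

**Corollary 2.** *Fix $\alpha\in(0,1)$ and let $w$ be large. Consider counting with private memory, retention $w+g$, multiplicative error $1\pm\alpha$ and success probability $2/3$ per query.*

1. *If $g=0$, $w^{-1/2}\le\varepsilon\le1$ and $w^{-O(1)}\le\delta\le c\varepsilon/\log^4w$, the optimal additive error is $\Theta(\varepsilon^{-1}\log w)$.*
2. *If $\varepsilon\le1$ is constant and $\delta=\log^{-5}w$, it is $\Theta\big(\log\frac w{g+1}\big)$ whenever $\log\frac w{g+1}\ge(\log\log w)^2$. For larger $g$, it is $O((\log\log w)^2)$.*

*Proof of Theorem 2.* Let $b=\lceil1/\varepsilon\rceil$. Divide the beginning of the stream into $3^H$ *slots* of length $g+b$. A *burst* sets the first $b$ updates of a slot to one. A *token* is a burst that is present, independently, with probability $\theta$, where $\theta\le1/15$ is a constant chosen later. All other updates are zero.

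Set $\kappa=7\theta\le1/2$ and $\eta=\delta/\varepsilon$. Since $b\varepsilon\le2$, group privacy shows that the memories with and without a burst are $(2,be^2\delta)$-close. Hence, if $P$ is the distribution of a memory and $P'$ is its distribution after adding a token, then
$$(1-\kappa)P(E)\le P'(E)\le(1+\kappa)P(E)+\eta\quad\text{for every }E.\tag3$$
This is preserved under post-processing.

For $1\le v\le3^H+1$, let $Y_v$ be the memory at time $w+(v-1)(g+b)$. At that time the window contains all slots from $v$ onward, and bursts in earlier slots are outside the retention period. All slots end by time $w$, so the transitions from $Y_v$ to $Y_{v+1}$ do not depend on the bursts. Let $\mathcal F_v=\sigma(Y_v,Y_{v+1},\dots)$. We conclude that
$$\text{the distribution on }\mathcal F_v\text{ does not depend on tokens in slots before }v.\tag4$$

View the slots as the leaves of a complete ternary tree, and identify each node with its interval of slots. Choose a uniform slot $u$, with path $V_0\supset V_1\supset\dots\supset V_H=\{u\}$. For each $j$ such that $V_j$ is the middle child of $V_{j-1}$, place a *depth-$j$ token* in a uniform slot of the right child of $V_{j-1}$. All tokens lie after $u$, and deeper tokens arrive earlier.

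Given $u$, let $P_j$ be the distribution of $(Y_1,Y_2,\dots)$ when only the tokens of depth at most $j$ are placed. It is a mixture over their positions and presence, and it depends on $u$ only through $V_j$. In particular, $P_0$ corresponds to the all-zero stream. We write $P[\psi]$ for an expectation under $P$, and $\mathbb E_u$ for the average over $u$.

Our goal is to show that $P_H$ and $P_0$ are close on $\mathcal F_u$. Let $p_{j,v}$ be the probability under $P_j$ of the observed values $(Y_v,Y_{v+1},\dots)$. With $0/0=0$, define
$$\mu_j=\frac{P_j+P_{j-1}}2,\qquad X^j_v=\frac{p_{j,v}-p_{j-1,v}}{p_{j,v}+p_{j-1,v}}\in[-1,1].$$
Thus $X^j_v$ is the density of $(P_j-P_{j-1})/2$ with respect to $\mu_j$ on $\mathcal F_v$. Under $\mu_j$, it is a mean-zero martingale as $v$ decreases. Let
$$d_j=\mu_j\big[(X^j_{\min V_j})^2\big],\qquad D_j=\mathbb E_ud_j,\qquad D=\sum_{j=1}^HD_j.$$

The proof has three parts. Lemma 4 bounds $D$. Lemma 5 gives a form of group privacy in which $\delta$ does not grow exponentially. Lemma 6 shows that the effects of different depths are almost orthogonal.

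**Lemma 4** (The scales share one budget). $D\le6\kappa^2+8H\eta$.

*Proof.* Run the algorithm on the all-zero stream. Let $S_s$ be its memory at the end of slot $s$, with distribution $Q_s$. In this proof, $\mathbb E$ refers to that run.

Let $Q'_s$ be the corresponding distribution with one token in slot $s$, and let $\lambda_s=\min(Q'_s/Q_s,1+\kappa)$. By (3), $|\lambda_s-1|\le\kappa$, and $Q'_s$ equals $\lambda_sQ_s$ plus a nonnegative measure of mass at most $\eta$. For a node $V$, define
$$\Lambda_V=\mathbb E\Big[\frac1{|V|}\sum_{s\in V}\lambda_s(S_s)\ \Big|\ S_{\max V}\Big],\qquad\Psi(V)=\mathbb E(\Lambda_V-1)^2\in[0,\kappa^2].$$

Let $C_1,C_2,C_3$ be the children of $V$, from left to right. By the Markov property, $\Lambda_V=\mathbb E[\frac13\sum_i\Lambda_{C_i}\mid S_{\max V}]$. Expanding the squares gives
$$\gamma(V):=\frac13\sum_i\mathbb E(\Lambda_{C_i}-\Lambda_V)^2=\frac13\sum_i\Psi(C_i)-\Psi(V).$$
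This telescopes along a uniform path, so
$$\sum_{j=1}^H\mathbb E_u\gamma(V_{j-1})\le\kappa^2.\tag5$$

Let $\pi_i$ be the distribution of the memory at the end of $V$ when the only token is in a uniform slot of $C_i$. Then $\pi_i$ equals $\ell_iQ_{\max V}$ plus a nonnegative measure of mass at most $\eta$, where $\ell_i=\mathbb E[\Lambda_{C_i}\mid S_{\max V}]\ge1/2$. By Jensen's inequality,
$$\mathbb E(\ell_3-\ell_1)^2\le\mathbb E(\Lambda_{C_3}-\Lambda_{C_1})^2\le6\gamma(V).$$
Hence $\mathbb E(\sqrt{\ell_3}-\sqrt{\ell_1})^2\le3\gamma(V)$. Using $(\sqrt x-\sqrt y)^2\le|x-y|$ for the two remainders, we get
$$\|\sqrt{\pi_3}-\sqrt{\pi_1}\|_2^2\le\big(\sqrt{3\gamma(V)}+2\sqrt\eta\big)^2\le6\gamma(V)+8\eta.\tag6$$

Now take $V=V_{j-1}$. If $V_j\ne C_2$, then $d_j=0$, so suppose that $V_j=C_2$. All tokens of smaller depth arrive after $V$. Continuing from $\pi_3$ with those tokens yields $P_j$. Continuing from $\pi_1$ in the same way yields $P_{j-1}$ on $\mathcal F_{\min V_j}$, by (4).

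The squared Hellinger distance in (6) cannot increase under this common post-processing. It bounds $d_j$, because $(x-y)^2/(2(x+y))\le(\sqrt x-\sqrt y)^2$. Summing over $j$ and applying (5) proves the lemma. □

Let $\mathcal G_k\in\mathcal F_u$ be the event that $p_{j,u}\le2p_{j-1,u}$ for all $1\le j\le k$. Set $\xi=10H\eta$.

**Lemma 5** (Exceptional events are not amplified). *For every $k$, we have $\mathbb E_uP_k(\mathcal G_k^c)\le\xi$. Consequently, if $j\le k$ and $\psi$ is $\mathcal F_u$-measurable with values in $[0,4]$, possibly depending on $u$, then*
$$\mathbb E_uP_k[\psi]\le2^{k-j}\,\mathbb E_uP_j[\psi]+4\xi.\tag7$$

*Proof.* Let $\sigma_j$ be the largest $v$ with $p_{j,v}>2p_{j-1,v}$, or zero if there is none. The event $\{\sigma_j=v\}$ lies in $\mathcal F_v$. Summing over $v$ gives $P_j(\sigma_j>0)\ge2P_{j-1}(\sigma_j>0)$. With (3), this implies $P_j(\sigma_j>0)\le4\eta$.

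Let $\tau_k=\max_{j\le k}\sigma_j$, with $\tau_0=0$, and define
$$a_k=\mathbb E_uP_k(\tau_k\in V_k),\qquad s_k=\mathbb E_uP_k(\tau_k\ge\min V_k).$$
Both $P_{k-1}$ and the function $\tau_{k-1}$ are determined by $V_{k-1}$, and $V_k$ is a uniform child of $V_{k-1}$. So (3) gives
$$a_k\le4\eta+\tfrac{1+\kappa}3a_{k-1}+\eta\le\tfrac12a_{k-1}+5\eta.$$
Hence $a_k\le10\eta$.

By (4), the event $\{\tau_{k-1}>\max V_{k-1}\}$ has the same probability under $P_k$ and $P_{k-1}$. Applying (3) only to the event $\{\tau_{k-1}\in V_{k-1}\}$ gives
$$s_k\le4\eta+s_{k-1}+\kappa a_{k-1}+\eta\le s_{k-1}+10\eta.$$
Thus $s_k\le\xi$. Outside $\mathcal G_k$ we have $\tau_k\ge u\ge\min V_k$, which proves the first assertion. On $\mathcal G_k$ we have $p_{k,u}\le2^{k-j}p_{j,u}$, which proves (7). □

Let $\varphi(x)=2x+x^2$. On $[-1,1]$, this function is $4$-Lipschitz and at least $-1$.

**Lemma 6** (Different depths are almost orthogonal).
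$$\sum_{j=1}^H\mathbb E_uP_H[\varphi(X^j_u)]\le101D+8H^3\xi.$$

*Proof.* Write $P_H=P_j+\sum_{i>j}(P_i-P_{i-1})$. On $\mathcal F_u$, the density of $P_j$ with respect to $\mu_j$ is $1+X^j_u$. Since $\mu_j[X^j_u]=0$ and $u\ge\min V_j$,
$$P_j[\varphi(X^j_u)]\le4\mu_j[(X^j_u)^2]\le4d_j.\tag8$$

Fix $i>j$. Let $v=\max V_{i-1}+1$ and $Z=X^j_u-X^j_v$. By (4), $P_i$ and $P_{i-1}$ agree on $\mathcal F_v$. Therefore
$$(P_i-P_{i-1})[\varphi(X^j_u)]=2\mu_i\big[X^i_u\,\big(\varphi(X^j_u)-\varphi(X^j_v)\big)\big].$$
By the Cauchy–Schwarz inequality, the average of this term over $u$ is at most
$$8\sqrt{D_i}\,\sqrt{\mathbb E_u\mu_i[Z^2]}.\tag9$$

Let $m_j(s)=\mu_j[(X^j_s)^2]$, which is nonincreasing in $s$. Martingale increments are orthogonal, so
$$\mu_j[Z^2]=m_j(u)-m_j(v)\le m_j(\min V_{i-1})-m_j(\max V_{i-1}+1).$$
Given $V_j$, the function $m_j$ is fixed, and $V_{i-1}$ is uniform among $3^{i-1-j}$ consecutive intervals that partition $V_j$. The right-hand sides for these intervals sum to at most $d_j$. Thus
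$$\mathbb E_u\mu_j[Z^2]\le3^{-(i-1-j)}D_j.$$
Apply (7) with $k=i-1$ and with $k=i$, and use $P_j\le2\mu_j$. This gives
$$\mathbb E_u\mu_i[Z^2]\le6(2/3)^{i-j}D_j+4\xi.$$

The sum of (9) over all pairs $i>j$ is therefore at most
$$8\sqrt6\sum_{i>j}(2/3)^{(i-j)/2}\sqrt{D_iD_j}+16H\sqrt\xi\sum_i\sqrt{D_i}\ \le\ 89D+16\sqrt{H^3\xi D}.$$
Here we used $\sqrt{D_iD_j}\le(D_i+D_j)/2$ and $\sum_{k\ge1}(2/3)^{k/2}<4.5$. The last term is at most $8D+8H^3\xi$. Adding (8) proves the lemma. □

We now compare $P_H$ with $P_0$. For $-1<x\le1/3$, we have $\ln\frac{1+x}{1-x}\le\varphi(x)$. Hence, on $\mathcal G_H$ and wherever $p_{H,u}>0$,
$$\sqrt{p_{0,u}/p_{H,u}}\ \ge\ \exp\Big(-\frac12\sum_j\varphi(X^j_u)\Big)\ \ge\ 1-\frac12\sum_j\varphi(X^j_u).$$
Let $\mathrm{BC}_u=P_H[\sqrt{p_{0,u}/p_{H,u}}]$ be the Hellinger affinity on $\mathcal F_u$. Lemmas 5 and 6, together with $\varphi\ge-1$, give
$$\mathbb E_u\mathrm{BC}_u\ge1-\xi-\tfrac12\big(101D+8H^3\xi+H\xi\big).$$
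The total variation distance on $\mathcal F_u$ satisfies $\mathrm{TV}_u^2\le2(1-\mathrm{BC}_u)$. By Jensen's inequality and Lemma 4,
$$(\mathbb E_u\mathrm{TV}_u)^2\le101D+11H^3\xi\le1000(\kappa^2+H^4\eta).$$
Choose $\theta$ and $c$ small enough that $\mathbb E_u\mathrm{TV}_u\le0.1$.

Under $P_0$, the answer computed from $Y_u$ is an alarm with probability at most $1/3$. Under $P_H$, averaged over $u$, this probability is therefore less than $0.44$.

On the other hand, all bursts lie in the window at that time, and their number is distributed as $\mathrm{Bin}(H,\theta/3)$. For $H\ge H_0:=120/\theta$, Chebyshev's inequality shows that this number is at least $\theta H/6$ with probability at least $0.9$. If $m\le b\theta H/6$, the alarm probability would be at least $0.9\cdot2/3=0.6$, a contradiction. Thus $m>\theta H/(6\varepsilon)$, which proves Theorem 2. □

Theorem 2 assumes that old updates have no effect on the distribution of the memory. The adjacency relation of Upadhyay (2019) suggests a weaker requirement, under which they may have the bounded effect that differential privacy permits. The same lower bound holds in that setting if, as in that paper's definition of accuracy, the answers are correct simultaneously.

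**Proposition 1.** *Take the parameters of Theorem 2. Suppose that the memories are $(\varepsilon,\delta)$-close whenever the last $w+g$ updates differ in at most one position. Suppose also that the algorithm detects $m$ and that, with probability $0.99$, it raises no alarm during the first $2w$ steps of the all-zero stream. Then $m\ge cH/\varepsilon$.*

*Proof.* Use the same streams, and include in $Y_v$ the answer at that time. Inequality (3) still holds. Let $\sigma$ be the largest $v$ with an alarm, or zero if there is none. Put $a_k=\mathbb E_uP_k(\sigma\in V_k)$. As in Lemma 5, $a_k\le a_{k-1}/2+\eta$, so $\sum_{k=0}^Ha_k\le0.02+2H\eta$.

If $\sigma\ge u$, then $\sigma\in V_H$, or $\sigma=3^H+1$, or $\max V_k<\sigma\le\max V_{k-1}$ for some $k$. Under $P_H$, the first event has average probability $a_H$, and the second has probability at most $0.01e+\delta$. The third depends only on memories for which all tokens deeper than $k$ are outside the retention period. Its average probability is thus at most $e(\frac32a_{k-1}+\eta)+\delta$.

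Altogether, $\mathbb E_uP_H(\sigma\ge u)\le0.11+O(H\eta)$. For small $c$ this is below $0.6$, and we conclude as before. □

## 4. Discussion and Future Work

For a single output, the additive error of a private sliding window algorithm can be independent of $w$. This guarantee cannot be extended to a memory that is private and forgets on time. In the range of Corollary 2, the cost is logarithmic in the ratio of the window to the grace period. For constant $\varepsilon$ and $\delta=\log^{-5}w$, a grace period of only $w/\log w$ steps reduces the error from $\Theta(\log w)$ to $O((\log\log w)^2)$.

We have not determined the optimal error when $g$ is close to $w$, or the optimal dependence on the universe size in Corollary 1. Our counter also requires $\delta>0$. Finally, we do not know whether Proposition 1 remains true when each answer only has to be correct on its own.
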